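# Finite Sample Detection Boundaries for the Maximum Score Estimand in Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much power a finite sample test can have in Manski's binary response model. As in Rosen and Ura (2025), size must be controlled conditional on the covariates whenever the signs of the unobservables are independent, and power is evaluated under independent unobservables. The sample size, the number of covariates $K$, the design and the parameter space are arbitrary, except that no linear index may equal zero. The detection boundary of a test gives, for each alternative parameter value, a violation of the moment inequalities that guarantees a prescribed power. We prove that the detection boundary of every valid test is matched, up to a factor of order $\log(eK)$, by a penalized maximum score test. This order cannot be improved. The minimax detectable violation is therefore a Rademacher average of the design, up to the same factor. For an unrestricted parameter space we give the order of this average in terms of least squares leverages. Point identification is not assumed.

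**JEL classification:** C12, C14.

**Keywords:** Finite sample inference, Maximum score, Minimax testing, Partial identification.

## 1 Introduction

Manski (1975, 1985) introduced the binary response model

$$Y=1\{X\beta+U\ge 0\},\qquad \operatorname{median}(U\mid X)=0,$$

in which $X$ is a row vector in $\mathbb R^K$ and heteroskedasticity is unrestricted. Most of what is known about statistical precision in this model relies on conditions that point identify $\beta$. Kim and Pollard (1990) obtained the cube-root limit of the maximum score estimator, and Horowitz (1992) obtained faster rates under smoothness. Mukherjee, Banerjee, and Ritov (2021) studied minimax estimation with growing $K$, under a margin condition and restrictions on the distribution of $X$.

Rosen and Ura (2025) showed that validity needs none of these conditions. They test $\beta=b$ conditional on the observed covariates, with a critical value simulated from independent random signs. They also bound the power of their test from below in terms of the amount by which $b$ violates the model's moment inequalities. They leave open whether another test could detect much smaller violations, and they propose minimax testing without point identification as a problem for further research.

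There is reason to expect large gains. Maximizing over a $K$-dimensional family of instruments typically inflates a critical value by a factor of at least $\sqrt K$. A test of $K$ moment equalities pays only $K^{1/4}$, because it can detect a violation without locating it. Moreover, the best test might depend in a complicated way on the design, which can contain discrete, clustered and nearly collinear covariates.

We show that in the setting of Rosen and Ura, when no index equals zero, such gains are not available in any design. Let $S(v)$ count the outcomes that $v$ predicts correctly. A *penalized maximum score test* rejects $b$ if $S(v)-S(b)$ exceeds a nonrandom threshold, depending on $v$, for some $v$. Suppose that some valid test has power at least $\gamma$ whenever the unobservables are independent and

$$\mathbb E[S(\beta)-S(b)]\ge r(\beta),$$

where $r$ is an arbitrary function. Our main theorem states that the thresholds $C\log(eK)\,r(v)$ also define a valid test, and that this test has the same power guarantee at violation $2C\log(eK)\,r(\beta)$. The constant $C$ depends only on the size and on $\gamma$.

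Because $r$ is arbitrary, the theorem covers minimax testing against any set of parameter values, as well as adaptation to many such sets at once. We also show that the logarithm is necessary, and we evaluate the minimax violation for an unrestricted parameter space up to this factor. For tests that are valid only under fully independent unobservables, we prove the same comparison with the larger factor $(K\log(eK))^{1/4}$. Neither factor depends on the sample size or the design.

The closest lower bounds are those of Juditsky and Nemirovski (2002) and Blanchard, Carpentier, and Gutzeit (2018). The latter show that testing whether a Gaussian mean lies in an orthant is as hard in Euclidean distance as estimating it, up to logarithms. Their bound covers all tests of that null. It uses priors with independent coordinates, which are unavailable here because the signs of the conditional means must be generated by a hyperplane. Addario-Berry, Broutin, Devroye, and Lugosi (2010) bound the performance of scan tests over a general class of sets by an expected maximum. In their problem the null is simple and the means vanish off the unknown set, and scanning can be far from optimal. Armstrong (2014) and Chetverikov (2018) establish asymptotic rate optimality for conditional moment inequalities over smoothness classes. Gollakota, Klivans, and Kothari (2023) characterize testable learning by Rademacher complexity, in a setting where outcomes need not obey a median restriction.

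Our proof starts from the test instead of from a pair of priors. We show that at a suitable worst-case alternative, the gradient of the power function approximately reveals the observations on which $b$ and $\beta$ disagree. For a monotone test this gradient can be estimated accurately. A good test therefore yields a good estimator of the disagreement set, and this limits the complexity of the class of such sets.

Several tools are borrowed. Applying hypercontractivity to influences goes back to Kahn, Kalai, and Linial (1988). Chaining with mutual information is due to Asadi, Abbe, and Verdú (2018), building on Russo and Zou (2016). Summing along a path of penalized optima is a device of van Handel (2018), and a related identity appears in Zadik (2026).

Section 2 sets up the testing problem. Section 3 contains the main theorem. Section 4 derives minimax results and shows that the logarithm is necessary. Section 5 concludes, and proofs are collected in the Appendix. The covariates are held fixed throughout.

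## 2 Model and Testing Problem

### 2.1 Model

We observe $(Y_i,X_i)$, $i=1,\dots,n$, and test $H_0:\beta=b$ for a given $b$ in a known set $\mathcal B\subseteq\mathbb R^K$.

**Assumption 1.** $Y_i=1\{X_i\beta+U_i\ge0\}$ for some $\beta\in\mathcal B$. The indicators $1\{U_i\ge 0\}$ are independent, and each has mean $1/2$.

**Assumption 2.** $U_1,\dots,U_n$ are independent.

**Assumption 3.** $X_iv\neq0$ for all $i$ and all $v\in\mathcal B$.

Assumptions 1 and 3 are maintained throughout. Following Rosen and Ura, we use Assumption 2 to evaluate power but not size.

If the parameter space of interest is $\mathbb R^K$, Assumption 3 restricts only $b$. Indeed, for small $u>0$ the vector $v+ub$ has no zero index, and it can generate every outcome distribution that $v$ can. If no $X_i$ is zero, almost every $b$ qualifies. The restriction does have content: a zero value of $X_ib$ produces a moment equality, and our argument uses one-sided restrictions.

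### 2.2 Observable Implications

Let $\sigma_i=\operatorname{sgn}(X_ib)$ and $W_i=\sigma_i(1-2Y_i)$. Thus $W_i=1$ if $b$ mispredicts $Y_i$, and $W_i=-1$ otherwise. Define the *disagreement sets*

$$A(v)=\{i:\sigma_iX_iv<0\},\qquad \mathcal A=\{A(v):v\in\mathcal B\}\setminus\{\emptyset\},$$

and suppose that $\mathcal A$ is nonempty. The class $\mathcal A\cup\{\emptyset\}$ is cut out by homogeneous halfspaces, so its VC dimension is at most $K$.

For $x\in\mathbb R^n$ write $x_A=\sum_{i\in A}x_i$. Then $S(v)-S(b)=W_{A(v)}$. Let $\varepsilon$ be a vector of $n$ independent Rademacher variables. Let $P_\mu$, with expectation $\mathbb E_\mu$, be the law of independent $\pm1$ variables with mean vector $\mu$, and put

$$M(A)=\{\mu\in[-1,1]^n:\ \mu_i\ge0\text{ for }i\in A,\ \ \mu_i\le0\text{ for }i\notin A\}.$$

Fix $0<\alpha<\gamma<1$. A test is a function $\phi:\{-1,1\}^n\to[0,1]$ of $W$. It is *valid* if its rejection probability is at most $\alpha$ under every distribution satisfying $H_0$ and Assumption 1. It is *monotone* if it is nondecreasing in every coordinate.

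**Lemma 1.**

*(i) Under Assumptions 1–3, the possible laws of $W$ for a given $\beta$ are exactly the $P_\mu$ with $\mu\in M(A(\beta))$.*

*(ii) A monotone test with $\mathbb E_0\phi\le\alpha$ is valid.*

*(iii) For every valid $\phi$ there is a monotone $\bar\phi\ge\phi$ with $\mathbb E_0\bar\phi\le\alpha$.*

We measure the departure from $H_0$ by the *violation*

$$\mu_{A(\beta)}=\sum_{i=1}^n\max\{\mu_i,0\}=\mathbb E[S(\beta)-S(b)].$$

This is the expected number of correct predictions lost by using $b$ in place of $\beta$. It is zero exactly when $b$ lies in the finite sample identified set of Rosen and Ura. It lies between $nQ(b)$ and $2nQ(b)$, where $Q(b)$ is the measure in their power bound, computed with their full collection of instruments.

**Definition 1.** A function $r:\mathcal A\to(0,\infty]$ is a **detection boundary** for $\phi$ if $\mathbb E_\mu\phi\ge\gamma$ whenever $A\in\mathcal A$, $\mu\in M(A)$ and $\mu_A\ge r(A)$.

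Setting $r(A)=\infty$ imposes no power requirement at $A$.

## 3 Inference Based on the Penalized Score

**Definition 2.** A function $t:\mathcal A\to[0,\infty]$ is a **valid penalty** if

$$\mathbb P\big(\varepsilon_A>t(A)\text{ for some }A\in\mathcal A\big)\le\alpha .$$

The corresponding penalized maximum score test is $\phi_t=1\{W_A>t(A)\text{ for some }A\in\mathcal A\}$.

Whether a penalty is valid does not depend on the outcomes, and the probability above can be simulated. The following guarantee uses the same reasoning as the size and power bounds of Rosen and Ura.

**Theorem 1.** *If $t$ is a valid penalty, then $\phi_t$ is valid and has detection boundary*

$$t(A)+\sqrt{2|A|\log(1/(1-\gamma))}.$$

Our main result is the converse.

**Theorem 2.** *There is a constant $C$, depending only on $\alpha$ and $\gamma$, such that the following statements hold for all $n$, $K$, $X_1,\dots,X_n$, $\mathcal B$ and $b$ satisfying Assumption 3.*

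*(i) If $r$ is a detection boundary for some valid test, then*

$$t=C\log(eK)\,r$$

*is a valid penalty, and $2t$ is a detection boundary for $\phi_t$.*

*(ii) If $r$ is a detection boundary for some test satisfying only $\mathbb E_0\phi\le\alpha$, the same conclusions hold with $t=C\,(K\log(eK))^{1/4}\,r$.*

Thus, up to the factor $\log(eK)$, the attainable detection boundaries are the upper envelopes of the process $(\varepsilon_A)_{A\in\mathcal A}$. A researcher may wish to favor some parameter values over others. Whatever guarantees a valid test offers, a single penalty delivers all of them simultaneously, up to that factor.

Part (ii) applies to every test that controls size under Assumption 2, since $P_0$ is then one of the null distributions. So for fixed $K$, imposing independence under the null improves detection boundaries by at most a constant factor. If such a test is monotone, part (i) applies by Lemma 1(ii).

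The comparison concerns guaranteed power at each parameter value and each level of violation. It is not a comparison at each distribution of the unobservables. The worst cases may be heteroskedastic and need not satisfy a margin condition.

## 4 Minimax Tests

### 4.1 The Minimax Violation

For nonempty $\mathcal C\subseteq\mathcal A$, let $\rho(\mathcal C)$ be the infimum of the numbers $r$ such that some valid test has a detection boundary equal to $r$ on $\mathcal C$. Define

$$R(\mathcal C)=\mathbb E\max_{A\in\mathcal C\cup\{\emptyset\}}\varepsilon_A .$$

**Corollary 1.** *Under Assumption 3, there are constants $c,C>0$ depending only on $\alpha$ and $\gamma$ for which the following hold.*

*(i) For every nonempty $\mathcal C\subseteq\mathcal A$,*

$$\frac{c\,R(\mathcal C)}{\log(eK)}\le\rho(\mathcal C)\le C\,R(\mathcal C).$$

*The upper bound is attained by comparing $\max_{A\in\mathcal C}W_A$ with a constant.*

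*(ii) Let $q$ be the $1-\alpha$ quantile of $\max\{0,\max_{A\in\mathcal A}\varepsilon_A/\sqrt{|A|}\}$. The test with penalty $q\sqrt{|A|}$ has detection boundary $C(1+q)\sqrt{|A|}$. No valid test has detection boundary $z\sqrt{|A|}$ with $z<c(1+q)/\log(eK)$.*

In part (i), $\mathcal C$ may correspond to a neighborhood of $b$, to a set of sparse alternatives, or to all of $\mathcal B$. The test in part (ii) is a close relative of that of Rosen and Ura, who treat the two directions of disagreement separately and divide by a sample standard deviation. Penalties that vary with $|A|$ in other ways give multiscale tests in the spirit of Dümbgen and Spokoiny (2001).

### 4.2 An Unrestricted Parameter Space

Suppose that the design matrix has rank $K$. For weights $w\in(0,\infty)^n$, the weighted least squares leverage of observation $i$ is

$$H_{ii}(w)=w_iX_i\Big(\sum_jw_jX_j'X_j\Big)^{-1}X_i'.$$

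Let $\Lambda=\sup_w\sum_i\sqrt{H_{ii}(w)}$.

**Theorem 3.** *Let $\mathcal B=\{v:X_iv\ne0\text{ for all }i\}$, let $b\in\mathcal B$, and let the design have rank $K$. Then $\Lambda/\pi\le R(\mathcal A)\le C'\Lambda$ for an absolute constant $C'$. Hence, with $c,C>0$ depending only on $\alpha$ and $\gamma$,*

$$\frac{c\,\Lambda}{\log(eK)}\le\rho(\mathcal A)\le C\Lambda .$$

If every $K$ rows of the design are linearly independent, then $\Lambda=\sqrt{nK}$. The minimax violation per observation is then $\sqrt{K/n}$ up to the factor $\log(eK)$, however the covariates are positioned. If instead the covariates take $K$ linearly independent values with frequencies $n_1,\dots,n_K$, then $\Lambda=\sum_j\sqrt{n_j}$. Reweighting to equalize leverages is the normalization studied by Barthe (1998) and Forster (2002).

### 4.3 The Logarithm Is Necessary

**Theorem 4.** *There is an absolute constant $C$ such that, for every $K$ sufficiently large given $\alpha$ and $\gamma$:*

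*(i) some design, parameter space and null value satisfying Assumption 3 have $\rho(\mathcal A)\le C\,R(\mathcal A)/\log K$;*

*(ii) another such choice has $\rho(\mathcal A)\ge R(\mathcal A)/2$.*

Both ends of Corollary 1(i) are therefore attained in order of magnitude. The example for part (i) also shows that the order $\log K$ in Theorem 2(i) cannot be reduced. It has a restricted parameter space, and we make no claim that the logarithm in Theorem 3 is sharp.

## 5 Conclusion

For Manski's model with independent error signs and no zero indices, we have characterized the detection boundaries of finite sample tests up to a factor of order $\log(eK)$. The characterization holds design by design and does not require point identification. Within that factor, choosing a test amounts to choosing a penalty for the score.

Two questions remain. For nonmonotone tests that are valid only under Assumption 2, we obtain the factor $(K\log(eK))^{1/4}$, and we do not know whether a power of $\log K$ suffices. Our results also place no limit on computation, and maximizing the score can be expensive when $K$ is large.

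## References

Addario-Berry, L., N. Broutin, L. Devroye, and G. Lugosi (2010): "On Combinatorial Testing Problems," *Annals of Statistics*, 38.

Armstrong, T. B. (2014): "Weighted KS Statistics for Inference on Conditional Moment Inequalities," *Journal of Econometrics*, 181.

Asadi, A., E. Abbe, and S. Verdú (2018): "Chaining Mutual Information and Tightening Generalization Bounds," *NeurIPS*.

Barthe, F. (1998): "On a Reverse Form of the Brascamp–Lieb Inequality," *Inventiones Mathematicae*, 134.

Blanchard, G., A. Carpentier, and M. Gutzeit (2018): "Minimax Euclidean Separation Rates for Testing Convex Hypotheses in $\mathbb R^d$," *Electronic Journal of Statistics*, 12.

Borell, C. (1982): "Positivity Improving Operators and Hypercontractivity," *Mathematische Zeitschrift*, 180.

Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*. Oxford University Press.

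Chetverikov, D. (2018): "Adaptive Tests of Conditional Moment Inequalities," *Econometric Theory*, 34.

Dümbgen, L., and V. Spokoiny (2001): "Multiscale Testing of Qualitative Hypotheses," *Annals of Statistics*, 29.

Forster, J. (2002): "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *Journal of Computer and System Sciences*, 65.

Gollakota, A., A. Klivans, and P. Kothari (2023): "A Moment-Matching Approach to Testable Learning and a New Characterization of Rademacher Complexity," *STOC*.

Haussler, D. (1995): "Sphere Packing Numbers for Subsets of the Boolean $n$-Cube with Bounded Vapnik–Chervonenkis Dimension," *Journal of Combinatorial Theory A*, 69.

Horowitz, J. L. (1992): "A Smoothed Maximum Score Estimator for the Binary Response Model," *Econometrica*, 60.

Juditsky, A., and A. Nemirovski (2002): "On Nonparametric Tests of Positivity/Monotonicity/Convexity," *Annals of Statistics*, 30.

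Kahn, J., G. Kalai, and N. Linial (1988): "The Influence of Variables on Boolean Functions," *FOCS*.

Kim, J., and D. Pollard (1990): "Cube Root Asymptotics," *Annals of Statistics*, 18.

Manski, C. F. (1975): "Maximum Score Estimation of the Stochastic Utility Model of Choice," *Journal of Econometrics*, 3.

Manski, C. F. (1985): "Semiparametric Analysis of Discrete Response," *Journal of Econometrics*, 27.

Mukherjee, D., M. Banerjee, and Y. Ritov (2021): "Optimal Linear Discriminators for the Discrete Choice Model in Growing Dimensions," *Annals of Statistics*, 49.

Nelson, E. (1973): "The Free Markoff Field," *Journal of Functional Analysis*, 12.

Rosen, A. M., and T. Ura (2025): "Finite Sample Inference for the Maximum Score Estimand," *Review of Economic Studies*. Our discussion refers to the version arXiv:1903.01511.

Russo, D., and J. Zou (2016): "Controlling Bias in Adaptive Data Analysis Using Information Theory," *AISTATS*.

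van Handel, R. (2018): "Chaining, Interpolation, and Convexity," *Journal of the European Mathematical Society*, 20.

Zadik, I. (2026): "A Bayesian Proof and Interpretation of Talagrand's Majorizing Measure Theorem," arXiv:2605.30321.

## Appendix A: Proofs

Throughout, $\delta=\gamma-\alpha$, $G$ is a standard normal vector in $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm, and $I(\cdot\,;\cdot)$ is mutual information. Unless stated otherwise, $c$ and $C$ are absolute constants that may change from line to line. We use three published results.

**(F1) Concentration** (Boucheron, Lugosi, and Massart, 2013, Theorem 6.10). If all sets in $\mathcal C$ have at most $k$ elements, then for $x>0$,

$$\mathbb P\Big(\max_{A\in\mathcal C\cup\{\emptyset\}}\varepsilon_A>R(\mathcal C)+x\Big)\le e^{-x^2/(8k)}.$$

**(F2) Covering** (Haussler, 1995). Consider a class of subsets of an $N$-point set with VC dimension at most $d\ge1$. For $0<\xi\le1$, it has a cover of Hamming radius $\xi N$ with at most $e(d+1)(2e/\xi)^d$ members. By Dudley's bound, the class then satisfies $\mathbb E\max_A\varepsilon_A\le C\sqrt{Nd}$.

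**(F3) Hypercontractivity** (Nelson, 1973; Borell, 1982). Let $T_ug(z)=\mathbb E\,g(uz+\sqrt{1-u^2}\,G)$ and $\|g\|_p=(\mathbb E\,g(G)^p)^{1/p}$. Let $g\ge0$ and $u^2\le(p-1)/(q-1)$. Then $\|T_ug\|_q\le\|g\|_p$ if $1<p<q$, and $\|T_ug\|_q\ge\|g\|_p$ if $q<p<1$.

**Proof of Lemma 1.** (i) The $W_i$ are independent, and $\mathbb E[2Y_i-1]$ is either zero or has the sign of $X_i\beta$. Hence $\mu\in M(A(\beta))$. Conversely, given such a $\mu$, let the $U_i$ be independent and symmetric, with $|U_i|=|X_i\beta|/2$ with probability $|\mu_i|$ and $|U_i|=2|X_i\beta|$ otherwise. Then $W\sim P_\mu$.

(ii) Put $\varepsilon_i=\sigma_i(1-2\cdot1\{U_i\ge0\})$. These are independent Rademacher variables, and under $H_0$ we have $W\le\varepsilon$ coordinatewise. So $\phi(W)\le\phi(\varepsilon)$.

(iii) Let $\bar\phi(x)=\max_{x'\le x}\phi(x')$, and let $f(x)\le x$ attain the maximum. Give $U_i$ the sign $-\sigma_i\varepsilon_i$. Let its magnitude be $2|X_ib|$ if $f_i(\varepsilon)=\varepsilon_i$, and $|X_ib|/2$ otherwise. With $\beta=b$, Assumption 1 holds and $W=f(\varepsilon)$. Validity gives $\mathbb E\bar\phi(\varepsilon)=\mathbb E\phi(W)\le\alpha$. ∎

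**Proof of Theorem 1.** Validity follows from Lemma 1(ii). If $\mu_A\ge t(A)+x$, Hoeffding's inequality gives $P_\mu(W_A\le t(A))\le e^{-x^2/(2|A|)}$. ∎

The proof of Theorem 2 uses three further lemmas, of which Lemma 4 is the main step.

**Lemma 2.** *If $\mathbb E_0\phi\le\alpha$ and $r$ is a detection boundary for $\phi$, then $r(A)\ge\delta\sqrt{|A|}$ for all $A\in\mathcal A$.*

*Proof.* This is immediate if $r(A)>|A|$. Otherwise take $\mu=(r(A)/|A|)\mathbf 1_A$. The Kullback–Leibler divergence of $P_\mu$ from $P_0$ is at most $\|\mu\|^2=r(A)^2/|A|$. Since $\mathbb E_\mu\phi-\mathbb E_0\phi\ge\delta$, Pinsker's inequality gives the claim. ∎

**Lemma 3.** *Let $g\ge0$ be bounded, with $\bar g=\mathbb E\,g(G)>0$, and let $m\ge2$. Then, under the standard normal law,*

$$\mathbb E(T_{1/m}g)^{1+m}\le\bar g^{\,m-1}\,\mathbb Eg^2,\qquad \mathbb E(T_{1/m}g)^{1-m}\le\bar g^{\,-m-1}\,\mathbb Eg^2 .$$

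*Proof.* Apply (F3) with $p=1\pm1/m$ and $q=1\pm m$. The two left sides are at most $(\mathbb Eg^{1+1/m})^m$ and $(\mathbb Eg^{1-1/m})^{-m}$, respectively. Hölder's inequality gives

$$\mathbb Eg^{1+1/m}\le\bar g^{\,1-1/m}(\mathbb Eg^2)^{1/m},\qquad \bar g^{\,1+1/m}\le\mathbb Eg^{1-1/m}\,(\mathbb Eg^2)^{1/m},$$

and substitution completes the proof. ∎

**Lemma 4.** *Suppose that $\mathbb E_0\phi\le\alpha$ and that $\phi$ has a detection boundary equal to a constant $r<\infty$ on a nonempty class $\mathcal C\subseteq\mathcal A$. Then*

$$R(\mathcal C)\le C_0L\,r/\delta$$

*for an absolute constant $C_0$. Here $L=\log(eK)$ if $\phi$ is monotone, and $L=(K\log(eK))^{1/4}$ in general.*

*Proof.* Put $h=10r/\delta$ and $J=\lfloor\log_2h\rfloor$. By Lemma 2, $h\ge10$ and $|A|\le h^2$ for all $A\in\mathcal C$. With signs taken coordinatewise, define the smooth functions

$$F(\theta)=\mathbb E\,\phi(\operatorname{sgn}(\theta+G)),\qquad \tilde F(\theta)=\mathbb E\,\phi(\operatorname{sgn}(\theta+G/\sqrt2)).$$

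Then $F(\theta)=\mathbb E\tilde F(\theta+G/\sqrt2)$. Gaussian integration by parts gives

$$\nabla\tilde F(\theta)=\sqrt2\,\mathbb E\big[(\phi(\operatorname{sgn}(\theta+G/\sqrt2))-\tfrac12)\,G\big],$$

so $\|\nabla\tilde F\|\le1$ everywhere. Also $F(\theta)=\mathbb E_\mu\phi$ with $\mu_i=2\Phi(\theta_i)-1$, where $\Phi$ is the standard normal distribution function. By concavity, $\mu_i\ge2\theta_i/3$ when $0\le\theta_i\le1$.

**Step 1: The gradient at a worst-case alternative.** Fix $A\in\mathcal C\cup\{\emptyset\}$. For each integer $j\ge0$, choose a minimizer $\theta^j=\theta^j(A)$ of

$$\Psi_j(\theta)=F(\theta)-\frac{5\theta_A}{h}+2^{-j-1}\|\theta\|^2$$

over the closed set

$$\{\theta:\ 0\le\theta_i\le1\text{ for }i\in A,\ \ \theta_i\le0\text{ for }i\notin A,\ \ \theta_A\le3r/2\}.$$

On this set $5\theta_A/h\le3\delta/4$, and $\Psi_j(0)\le\alpha$. So the minimum value $\psi_j$ lies in $[-\delta,\alpha]$.

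If a feasible $\theta$ has $\theta_A=3r/2$, the corresponding $\mu$ lies in $M(A)$ and has $\mu_A\ge r$. In that case $\Psi_j(\theta)\ge\gamma-3\delta/4>\alpha$. The constraint on $\theta_A$ is therefore slack at $\theta^j$.

Let $a_j(A)=2^{-j}\|\theta^j\|^2$. Since $\psi_j-\psi_{j+1}\ge\Psi_j(\theta^j)-\Psi_{j+1}(\theta^j)=a_j(A)/4$,

$$\sum_{j\ge0}a_j(A)\le4. \tag{A.1}$$

For $0\le j\le J$, define the exceptional set $E_j=\{i:|\theta_i^j|\ge2^j/h\}$. Then

$$|E_j|\le h^22^{-j}a_j(A). \tag{A.2}$$

If $i\in A\setminus E_j$, then $\theta_i^j<2^j/h\le1$, so this coordinate can be increased. Optimality requires $\partial_iF(\theta^j)-5/h+2^{-j}\theta_i^j\ge0$. If $i\notin A$, the coordinate can be decreased, so $\partial_iF(\theta^j)+2^{-j}\theta_i^j\le0$. Hence

$$\partial_iF(\theta^j)\ge4/h\ \text{ for }i\in A\setminus E_j,\qquad \partial_iF(\theta^j)\le1/h\ \text{ for }i\notin A\cup E_j. \tag{A.3}$$

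**Step 2: Estimating the gradient.** Now let $A$ be a maximizer of $\varepsilon_A$ over $\mathcal C\cup\{\emptyset\}$, so that $R(\mathcal C)=\mathbb E\varepsilon_A$. Put $\bar a_j=\mathbb Ea_j(A)$. Let $G^0,\dots,G^J$ be independent copies of $G$, independent of $\varepsilon$. From $(A,G^j)$ we will construct a set $\hat A_j$, and we will bound

$$d_j=\mathbb E|\hat A_j\triangle A|\qquad\text{and}\qquad I_j=I(A;\hat A_j).$$

Given $A$ and $j$, let $g_i(z)=\partial_i\tilde F(\theta^j+z/\sqrt2)$. Then $\sum_ig_i^2\le1$ pointwise, and $g_i$ has Gaussian mean $\partial_iF(\theta^j)$.

For $m\ge2$, put $Z=\theta^j+G^j/(m\sqrt2)$. The variables $T_{1/m}g_i(G^j)$ and $T_{1/m}|g_i|(G^j)$ are the averages of $\partial_i\tilde F$ and $|\partial_i\tilde F|$ under the normal law with mean $Z$ and covariance $(1-m^{-2})/2$ times the identity. So they depend on $(A,G^j)$ only through $Z$. Mutual information is at most the average divergence from any fixed law. Taking that law to be the one of $G/(m\sqrt2)$ gives

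$$I(A;Z)\le m^2\,\mathbb E\|\theta^j\|^2=m^22^j\bar a_j. \tag{A.4}$$

Fix $m\ge2$, to be chosen at the end. Set $\kappa=2^{-m}$ in the monotone case and $\kappa=m^{-2}$ in the general case. Let $J_0=\lfloor\log_2(1/\kappa)\rfloor$, which is at least 2.

*Levels $j\le\min\{J_0,J\}$.* Define

$$\hat A_j=\{i:T_{1/m}g_i(G^j)>2/h\}.$$

Condition on $A$. We claim that each $i\notin E_j$ is misclassified with probability at most $\kappa h^2\,\mathbb Eg_i^2$.

In the general case, (A.3) shows that misclassification requires $T_{1/m}g_i$ to deviate from its mean by at least $1/h$. The Hermite expansion gives $\operatorname{Var}(T_{1/m}g_i)\le m^{-2}\mathbb Eg_i^2$, so the claim follows from Chebyshev's inequality.

In the monotone case $g_i\ge0$. By Lemma 3, (A.3) and Markov's inequality, the misclassification probability is at most

$$(2/h)^{m-1}(h/4)^{m+1}\,\mathbb Eg_i^2\quad\text{if }i\in A,\qquad (h/2)^{m+1}h^{1-m}\,\mathbb Eg_i^2\quad\text{if }i\notin A.$$

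Both are at most $2^{-m}h^2\mathbb Eg_i^2$. If $g_i$ has mean zero, then $i\notin A$ and $g_i$ vanishes, so no error occurs. This proves the claim.

Summing over $i$ and using (A.2) and (A.4),

$$d_j\le h^2(2^{-j}\bar a_j+\kappa),\qquad I_j\le m^22^j\bar a_j. \tag{A.5}$$

*Levels $J_0<j\le J$.* Here we first locate a set that contains most of $A$:

$$B_j=\{i:T_{1/2}|g_i|(G^j)>4^{-j}/h\}.$$

By Jensen's inequality $\sum_i(T_{1/2}|g_i|)^2\le1$, so $|B_j|\le16^jh^2$. Condition on $A$. For $i\in A\setminus E_j$ we have $\mathbb E|g_i|\ge4/h$. Lemma 3, applied to $|g_i|$ with 2 in place of $m$, gives

$$\mathbb P(i\notin B_j\mid A)\le(4^{-j}/h)(h/4)^3\,\mathbb Eg_i^2\le4^{-j}h^2\,\mathbb Eg_i^2 .$$

For each possible value $B$ of $B_j$, fix a cover of the class $\{A'\cap B:A'\in\mathcal C\cup\{\emptyset\}\}$ as in (F2), with $\xi=64^{-j}$. Its radius is at most $4^{-j}h^2$, and the logarithm of its cardinality is at most $CKj$. Let $\hat A_j$ be a member of the cover nearest to $A\cap B_j$.

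The information $I_j$ is at most $I(A;B_j)$ plus the conditional entropy of $\hat A_j$ given $B_j$. Using (A.2), and (A.4) with 2 in place of $m$,

$$d_j\le h^2(2^{-j}\bar a_j+2\cdot4^{-j}),\qquad I_j\le4\cdot2^j\bar a_j+CKj. \tag{A.6}$$

**Step 3: Chaining.** Set $\hat A_{-1}=\emptyset$, so that $I_{-1}=0$ and $d_{-1}\le h^2$. Define

$$c_{-1}=1,\qquad c_j=\bar a_j+2^j\kappa\ \text{ for }0\le j\le J_0,\qquad c_j=\bar a_j+2^{1-j}\ \text{ for }j>J_0 .$$

By (A.1), $\sum_jc_j\le8$. By (A.5) and (A.6), for $-1\le j\le J$,

$$d_j\le h^22^{-j}c_j,\qquad I_j\le m^22^jc_j+CKj\,1\{j>J_0\}. \tag{A.7}$$

Let $\Delta_j=\mathbf 1_{\hat A_j}-\mathbf 1_{\hat A_{j-1}}$. Given $A$, the sets $\hat A_j$ are independent of one another and of $\varepsilon$. Hence $I(\varepsilon;\Delta_j)\le I_j+I_{j-1}$. Also $\mathbb E\|\Delta_j\|^2\le d_j+d_{j-1}$.

For any fixed vector $x$ and $\lambda>0$, we have $\mathbb E\exp(\lambda\langle\varepsilon,x\rangle-\lambda^2\|x\|^2/2)\le1$. The variational formula for relative entropy therefore gives

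$$\lambda\,\mathbb E\langle\varepsilon,\Delta_j\rangle-\tfrac12\lambda^2\,\mathbb E\|\Delta_j\|^2\le I(\varepsilon;\Delta_j).$$

Optimizing over $\lambda$ and applying (A.7),

$$
\begin{aligned}
\mathbb E\langle\varepsilon,\Delta_j\rangle&\le\sqrt{2(I_j+I_{j-1})(d_j+d_{j-1})}\\
&\le2mh(c_j+c_{j-1})+Ch\sqrt{Kj2^{-j}}\;1\{j>J_0\}.
\end{aligned}
$$

The remainder satisfies $\mathbb E\langle\varepsilon,\mathbf 1_A-\mathbf 1_{\hat A_J}\rangle\le d_J\le16h$, because $2^J>h/2$. Summing over $j=0,\dots,J$ and adding the remainder,

$$R(\mathcal C)\le Ch\Big(m+\sqrt{K\kappa\log(1/\kappa)}\Big).$$

In the monotone case take $m=2+2\log_2K$, so that $\kappa=1/(4K^2)$. In the general case take $m=2(K\log(eK))^{1/4}$. In each case the expression in parentheses is at most $CL$. ∎

**Proof of Theorem 2.** In part (i), Lemma 1(iii) allows us to assume that the test $\phi$ is monotone with $\mathbb E_0\phi\le\alpha$. In both parts, let $L\ge1$ be the corresponding factor in Lemma 4.

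For integers $p,q\ge0$, define

$$\mathcal A_{pq}=\Big\{A\in\mathcal A:\ 2^p\le|A|<2^{p+1},\ \ 2^q\le\frac{r(A)}{\delta\sqrt{|A|}}<2^{q+1}\Big\}.$$

By Lemma 2, these classes contain every $A$ with $r(A)<\infty$. Put $x_{pq}=2^{q+p/2}$. On $\mathcal A_{pq}$ we have $\delta x_{pq}\le r(A)\le3\delta x_{pq}$. For each nonempty class, Lemma 4 gives $R(\mathcal A_{pq})\le3C_0Lx_{pq}$. By (F1), for any $z>0$,

$$\mathbb P\big(\varepsilon_A>(3C_0L+z)\,r(A)/\delta\text{ for some }A\in\mathcal A_{pq}\big)\le\exp(-z^24^q/16). \tag{A.8}$$

We next bound the number of nonempty classes with a given $q$. Let $y=4^{q+1}$. There are $2q+2$ values of $p$ with $2^p<y$. Suppose that $N\ge1$ of the remaining values give nonempty classes. For each of these choose $A_p\in\mathcal A_{pq}$, and set

$$\mu^p=\sqrt{y/|A_p|}\;\mathbf 1_{A_p}\in M(A_p).$$

The violation of $\mu^p$ is $\sqrt{y|A_p|}\ge r(A_p)$. So $\phi$ has power at least $\gamma$ against the uniform mixture $\bar P$ of the $P_{\mu^p}$.

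Write $\langle\mu^p,\mu^{p'}\rangle=y\,u_{pp'}$. Then $0\le u_{pp'}\le\min\{1,2^{(1-|p-p'|)/2}\}$, so $\sum_{p'}u_{pp'}\le9$. Convexity gives $e^{yu}-1\le ue^y$ for $u\in[0,1]$. By the Cauchy–Schwarz inequality,

$$\delta^2\le\mathbb E_0\Big(\frac{d\bar P}{dP_0}-1\Big)^2=\frac1{N^2}\sum_{p,p'}\Big(\prod_i(1+\mu_i^p\mu_i^{p'})-1\Big)\le\frac{9e^y}{N}.$$

The number of nonempty classes with this $q$ is thus at most $2q+2+9e^y/\delta^2\le10e^y/\delta^2$.

Summing (A.8) over all nonempty classes gives a total probability of at most

$$10\delta^{-2}\sum_{q\ge0}\exp\big(4^q(4-z^2/16)\big).$$

This is at most $\alpha$ for some $z$ depending only on $\alpha$ and $\gamma$. Hence $t=CLr$ is a valid penalty whenever $C\ge(3C_0+z)/\delta$. If also $C\delta\ge\sqrt{2\log(1/(1-\gamma))}$, then Lemma 2 and Theorem 1 show that $2t$ is a detection boundary for $\phi_t$. ∎

**Proof of Corollary 1.** (i) The lower bound follows from Lemmas 1(iii) and 4. For the upper bound, let $A$ be a largest member of $\mathcal C$ and put $k=|A|$. By (F1), the penalty equal to $R(\mathcal C)+\sqrt{8k\log(1/\alpha)}$ on $\mathcal C$ and to $\infty$ elsewhere is valid. Since $\mathbb E\varepsilon_A^2=k$ and $\mathbb E\varepsilon_A^4\le3k^2$, Hölder's inequality gives $R(\mathcal C)\ge\frac12\mathbb E|\varepsilon_A|\ge\sqrt{k/12}$. Now apply Theorem 1.

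(ii) The first claim follows from Theorem 1. Suppose that $z\sqrt{|A|}$ is a detection boundary for a valid test. Theorem 2(i) gives $q\le C\log(eK)\,z$, with $C$ as in that theorem, and Lemma 2 gives $z\ge\delta$. Together these imply the second claim. ∎

**Proof of Theorem 3.** *Lower bound.* Fix $w$. Let $H$ be the orthogonal projection onto the column space of the matrix with rows $\sqrt{w_i}\,\sigma_iX_i$. Its diagonal entries are $H_{ii}(w)>0$. Choose $v$ so that $\sqrt{w_i}\,\sigma_iX_iv=-(HG)_i$ for all $i$. Almost surely $v\in\mathcal B$, and $A(v)=\{i:(HG)_i>0\}$.

Take $\varepsilon=\operatorname{sgn}G$. The correlation between $G_i$ and $(HG)_i$ is $\sqrt{H_{ii}}$, so

$$R(\mathcal A)\ge\mathbb E\,\varepsilon_{A(v)}=\frac1\pi\sum_i\arcsin\sqrt{H_{ii}}\ge\frac1\pi\sum_i\sqrt{H_{ii}} .$$

*Upper bound.* Call a set $B$ of $K$ indices a basis if the matrix $X^B$ formed by the corresponding rows is nonsingular. Let $\mathcal P$ be the convex hull of the indicator vectors of bases. By the Cauchy–Binet formula,

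$$f(\omega)\equiv\log\det\sum_ie^{\omega_i}X_i'X_i=\log\sum_B(\det X^B)^2e^{\omega_B}.$$

The first expression shows that $\nabla f(\omega)$ is the vector of leverages for $w_i=e^{\omega_i}$. The second shows that this vector lies in $\mathcal P$. It also shows that $f(\omega)-\langle\omega,p\rangle$ is bounded below for every $p\in\mathcal P$. A smooth function that is bounded below has points with arbitrarily small gradient. So the leverage vectors are dense in $\mathcal P$, and

$$\Lambda=\max_{p\in\mathcal P}\sum_i\sqrt{p_i}. \tag{A.9}$$

In the two examples of Section 4.2, the Cauchy–Schwarz inequality shows that the uniform distribution on bases attains this maximum, which gives the values stated there.

Let $p$ attain the maximum, and write $p_i=\mathbb P(i\in B)$ for a random basis $B$. Every $p_i$ is positive, because each row belongs to some basis and the square root has infinite slope at zero.

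For $u>0$ let $V=\{i:p_i\le u\}$. We claim that, for every basis $B$ with positive probability, the rows in $B\cap V$ span the rows in $V$. Otherwise some $i\in V$ lies outside their span, and $i$ can be exchanged for some $j\in B\setminus V$ to form another basis. Since $p_i<p_j$, moving a small probability to that basis would increase the objective in (A.9). This proves the claim. Taking the expectation of $|B\cap V|$ shows that the rows in $V$ have rank $\sum_{i\in V}p_i$.

For $l\ge0$, let $V_l=\{i:4^{-l-1}<p_i\le4^{-l}\}$ and $x_l=2^{-l}|V_l|$. By the preceding paragraph, the rows in $V_l$ have rank at most $\sum_{l'\ge l}2^{-l'}x_{l'}$. This rank bounds the VC dimension of the sets $A\cap V_l$. Applying (F2) to each $V_l$, and then $\sqrt{xy}\le(x+y)/2$,

$$R(\mathcal A)\le C\sum_l\Big(x_l\sum_{l'\ge l}2^{l-l'}x_{l'}\Big)^{1/2}\le\frac{3C}2\sum_lx_l\le3C\Lambda .$$

The bounds on $\rho(\mathcal A)$ follow from Corollary 1(i). ∎

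**Proof of Theorem 4.** (i) Divide $n=K\ell$ observations into $K$ cells of size $\ell$, and let $X_i$ be the $j$th unit vector in cell $j$. Let $b=(1,\dots,1)'$ and $s=\lfloor K^{3/4}\rfloor$. Let $\mathcal B$ consist of $b$ and the vectors in $\{-1,1\}^K$ with at most $s$ positive entries. The sets in $\mathcal A$ are the unions of all but at most $s$ cells.

Form $s$ disjoint groups of $\lfloor K/s\rfloor$ cells. From the full index set, remove the cell in each group with the smallest sum of $\varepsilon_i$. The expected maximum of $N$ independent standard normal variables is at least $c\sqrt{\log N}$. By the central limit theorem and uniform integrability, we can therefore fix $\ell\ge K$ so large that

$$R(\mathcal A)\ge c\,s\sqrt{\ell\log K}. \tag{A.10}$$

Put $\tau=\frac1{24}\sqrt{\log K/\ell}$ and $\Pi_j=\prod_{i\in\text{cell }j}(1+\tau W_i)$. Consider the test that rejects if

- some cell sum of $W$ exceeds $2\sqrt{\ell\log K}$, or
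- $\sum_j\Pi_j>K+s$.

This test is monotone. Under $P_0$, the first event has probability at most $1/K$ by Hoeffding's inequality. Also $\mathbb E_0\Pi_j=1$ and $\mathbb E_0\Pi_j^2\le e^{\tau^2\ell}\le K^{1/3}$. So the second event has probability at most $K^{4/3}/s^2$, which tends to zero. By Lemma 1(ii), the test is valid for large $K$.

Now let $A\in\mathcal A$ and $\mu\in M(A)$, with $\mu_A\ge3s/\tau$. If some cell sum of $\mu$ is at least $3\sqrt{\ell\log K}$, the first event has probability at least $1-K^{-1/2}$. Otherwise, for every $j$,

$$\mathbb E_\mu\Pi_j^2=\prod_{i\in\text{cell }j}(1+2\tau\mu_i+\tau^2)\le K^{1/4+1/576}\le K^{1/3}.$$

Each $\Pi_j$ is nonnegative. For a cell contained in $A$, its mean is at least $1+\tau\sum_{i\in\text{cell }j}\mu_i$. Thus

$$\mathbb E_\mu\sum_j\Pi_j\ge K-s+\tau\mu_A\ge K+2s .$$

By Chebyshev's inequality, the second event has probability at least $1-K^{4/3}/s^2$. For large $K$, the constant $r=3s/\tau=72s\sqrt{\ell/\log K}$ is therefore a detection boundary. Together with (A.10), this proves (i).

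In this example the variance of $\max_{A\in\mathcal A\cup\{\emptyset\}}\varepsilon_A$ is at most $n$, by the Efron–Stein inequality, and $n=o(R(\mathcal A)^2)$. So for large $K$ every constant valid penalty is at least $R(\mathcal A)/2\ge c\,r\log K$. This justifies the statement about Theorem 2(i) in Section 4.3.

(ii) Take $n=K$, the identity design, $b=(1,\dots,1)'$ and $\mathcal B=\{-1,1\}^K$. Then $\mathcal A$ contains every nonempty set, and $R(\mathcal A)=K/2$. The law $P_0$ is the uniform mixture of the $P_\mu$ with $\mu\in\{-1,1\}^K$. The fraction of these with violation at least $K/4$ tends to one. A valid test with detection boundary $K/4$ would thus imply $\alpha\ge\gamma(1-o(1))$, which fails for large $K$. Hence $\rho(\mathcal A)\ge K/4=R(\mathcal A)/2$. ∎
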